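# Rigidity of Multiclass Calibration: From Unique Optima to Fixed Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass predictor is strongly calibrated when each probability vector it outputs equals the class distribution of the inputs that receive it. Local calibration methods pursue this property by letting the labels shape the neighborhoods over which frequencies are averaged. We ask whether such adaptivity can coexist with a calibration guarantee for every label distribution, on a finite input space of arbitrary size.

First, we classify the continuous, exactly calibrated rules. With two classes they are the isotonic regressions. With three or more, they are the histograms whose bins ignore the labels.

Second, as our main result, we prove an approximate version for penalized risk minimization over any model class, convex or not. We assume at least three classes, a label-independent penalty, and a smooth, strongly proper loss, such as the Brier score or cross-entropy with a probability floor. Suppose that, for every label distribution, the global minimizers are nearly calibrated and nearly equal. Then the learner is close to one fixed histogram on all label distributions away from the boundary. The tolerances do not depend on the input space, the model or the penalty.

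Third, we prove the stability theorem behind this independence. A family of subsets of a finite probability space that is closed under Boolean operations up to measure $\sigma$ lies within $O(\sigma)$ of the algebra generated by a partition.

## 1 INTRODUCTION

Predicted probabilities support decisions only if they can be read as frequencies. For several classes, this requirement is *strong calibration* (Vaicenavicius et al., 2019). Histogram binning meets it for every label distribution (Zadrozny and Elkan, 2001), but bins chosen in advance cannot follow the structure of the labels.

Local methods replace bins with kernel neighborhoods (Luo et al., 2022; Lin et al., 2023). Barbera et al. (2026) define multiclass local calibration and relate it to strong calibration as the bandwidth vanishes. They also learn the representation, and hence the neighborhoods, from the labels. This raises a question: which learners can adapt their neighborhoods and still guarantee strong calibration?

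*Example.* A service forecasts dry or wet weather from an atmospheric score. Isotonic regression chooses its bins from the labels, is always calibrated, and is the unique solution of a constrained least-squares problem. Now let the outcomes be dry, rain and snow. One would like a model class or a regularizer with the same three properties. We show that none exists, even among neural networks with learned representations.

**Our Contributions.**

(i) In Section 4, we determine all continuous rules that are exactly calibrated for every label distribution.

(ii) In Section 5, we treat three or more classes, a regular loss and an arbitrary label-independent penalty. Approximate calibration and approximate uniqueness of the optimum, for all label distributions, force a fixed histogram on the interior label distributions. An exponential lower bound on model size follows.

(iii) In Section 6, we show that approximate algebras of sets are close to exact ones, with linear error and an absolute constant.

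## 2 RELATED WORK

**Adaptive Binning.** Isotonic regression is the standard adaptive method for two classes (Robertson et al., 1988; Zadrozny and Elkan, 2002). Dykstra (1970) characterizes it through operator axioms. Multiclass extensions use recursive splitting (Berta et al., 2024) or cyclic monotonicity (Bao et al., 2026). Our results identify properties that no extension can combine. Gupta et al. (2020) show that distribution-free binary calibration needs a coarse partition. Their partition may depend on the labels, which is the freedom we study.

**Calibration from Loss Minimization.** Błasiok et al. (2023) show that a predictor is calibrated when simple post-processing cannot reduce its loss, and that suitable complexity penalties ensure this. We show the price of such guarantees in the multiclass case. Unless the learner is essentially a histogram, it exhibits *predictive multiplicity* (Marx et al., 2020): for some label distribution, it has optimal predictors that disagree substantially. Our argument is inspired by the Bunt–Motzkin theorem, by which a closed Euclidean set with unique nearest points is convex (see Deutsch, 2001).

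**Stability of Algebraic Structure.** Kun (2016) decomposes bounded-degree graphs into expanders using a condition on their Markov operators. Kitaev (2024) associates an exact algebra with an almost idempotent channel. Both obtain size-independent bounds by repeatedly reducing errors, as we do. Both start from a linear operator or a vector space, whereas we have only a family of sets. Our proof combines linearity testing (Blum et al., 1993), optimal matroid bases (Fujishige, 1980), maximal lotteries (Fishburn, 1984) and Kneser's theorem for codes (Mirandola and Zémor, 2015).

## 3 BACKGROUND

**Definitions.** Let $\mathcal X$ be a finite input space with a probability $\mu$ of full support. It may be a calibration set or a whole population of finite-precision inputs. Fix $C\ge2$ classes and a floor $p_0\in[0,1/C)$, and set

$$\Delta=\Big\{p\in\mathbb R^C:\ \textstyle\sum_c p_c=1,\ p_c\ge p_0\Big\}.$$

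A *labeling* $\eta:\mathcal X\to\Delta$ gives the class distribution at each input. It is *$\delta$-interior* if all its entries are at least $p_0+\delta$. A *predictor* is also a map $f:\mathcal X\to\Delta$. With $|\cdot|$ the Euclidean norm, we write

$$\langle f,g\rangle=\mathbb E_\mu[f\cdot g],\qquad \|f\|_1=\mathbb E_\mu|f|,\qquad \|f\|_2^2=\langle f,f\rangle,\qquad \|f\|_\infty=\max_x|f(x)|.$$

For a partition $P$ of $\mathcal X$, the *histogram* $E_P\eta$ replaces $\eta$ by its $\mu$-average on each cell. A function is *$P$-measurable* if it is constant on cells. A predictor $f$ is *strongly calibrated* for $\eta$ if $f=E_P\eta$, where $P$ consists of the level sets of $f$. Every histogram is strongly calibrated.

**Metrics.** We use the smooth calibration error (Kakade and Foster, 2008; Gopalan et al., 2024):

$$\mathrm{CE}(f,\eta)=\sup_h\ \langle\eta-f,\ h\circ f\rangle .$$

The supremum is over 1-Lipschitz maps $h:\Delta\to\mathbb R^C$ with $|h|\le1$. For every strongly calibrated $f'$, we have $\mathrm{CE}(f,\eta)\le3\|f-f'\|_1$. Our hypotheses on CE therefore follow from corresponding hypotheses on the expected calibration error, in Euclidean or Jensen–Shannon distance.

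**Losses.** The excess risk of a differentiable proper loss is a Bregman divergence,

$$D(p,q)=H(p)-H(q)-\nabla H(q)\cdot(p-q).$$

We call the loss *regular* if $H$ is three times continuously differentiable near $\Delta$, with positive definite Hessian along $\Delta$. The Brier score is regular for every $p_0\ge0$, and cross-entropy is regular for $p_0>0$. For functions, $D(\eta,f)$ denotes the $\mu$-average.

## 4 CHARACTERIZING CONTINUOUS CALIBRATED RULES

We first view a whole training pipeline as a map from labels to predictions.

**Definition 1 (Calibrated Rule).** A *rule* is a map $F$ from labelings to predictors. It is *calibrated* if $F(\eta)$ is strongly calibrated for $\eta$, for every labeling $\eta$.

**Theorem 1 (Continuous Calibrated Rules).**

1. *If $C\ge3$, a rule is continuous and calibrated if and only if $F=E_P$ for a fixed partition $P$.*
2. *If $C=2$, a rule is continuous and calibrated if and only if it is $\mu$-weighted isotonic regression for a fixed preorder on $\mathcal X$.*

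The proof is in Appendix B.1. A continuous rule can change its bins only where two histograms coincide. With two classes, these coincidences can form walls in the space of labelings. With more classes, they have codimension at least two and separate nothing.

The theorem applies to kernel estimates whose representation and bandwidth depend continuously on the labels. For $C\ge3$, matching these estimates exactly gives strong calibration for all labelings only when they form a fixed histogram. A vanishing bandwidth corresponds to the finest partition.

## 5 CHARACTERIZING CALIBRATED RISK MINIMIZERS

Theorem 1 is fragile. On $n$ inputs, a continuous rule can have error $O(1/n)$ and remain far from every histogram (Appendix C). We now show that, for risk minimizers, the conclusion survives an error that is independent of $n$.

**Definition 2 (Penalized Learner).** A *penalty* is a lower semicontinuous map $R:\Delta^{\mathcal X}\to[0,\infty]$, not identically infinite, that does not depend on the labeling. The *fits* of $\eta$ are the global minimizers of

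$$f\mapsto D(\eta,f)+R(f).$$

The penalty is *$\varepsilon$-calibrated* if every fit $f$ of every labeling $\eta$ has $\mathrm{CE}(f,\eta)\le\varepsilon$. It is *$\varepsilon$-unambiguous* if any two fits of the same labeling are within $\varepsilon$ in $\|\cdot\|_1$.

No convexity is assumed. For instance, let $f_\theta$ be a feature extractor followed by a classification head, continuous in $\theta$. Let $\mathrm{pen}(\theta)\ge0$ have compact sublevel sets. Joint training of both components corresponds to $R(f)=\min\{\mathrm{pen}(\theta):f_\theta=f\}$. Unambiguity concerns predictions, so symmetries of the parameters do not violate it.

**Theorem 2 (Rigidity of Calibrated Learners).** *Fix $C\ge3$, a floor $p_0$ and a regular loss. For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for all $\mathcal X$, $\mu$ and $R$. If $R$ is $\varepsilon$-calibrated and $\varepsilon$-unambiguous, then there is one partition $P$ such that*

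$$\|f-E_P\eta\|_1\le\delta$$

*for every $\delta$-interior labeling $\eta$ and every fit $f$ of $\eta$.*

The proof is in Appendix B.2. It studies the predictors that the learner can approximate at negligible penalty. Calibration lets us deform their values. With three classes there is room to deform them in a plane, which gives closure under non-monotone post-processing. Unambiguity then gives closure under averaging. These predictors thus form an approximate algebra, whose atoms are the bins.

A learner whose neighborhoods substantially depend on the labels therefore has one of two defects. On some labeling, it is either miscalibrated or has optimal predictors that are far apart. Increasing the size of the input space or of the model does not make the defect vanish.

For the next statement, let $o$ be the uniform probability vector, let $e$ be a unit vector whose entries sum to zero, and let $\alpha_0=(1/C-p_0)/2$.

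**Corollary 1 (Exponential Model Size).** *In the setting of Theorem 2, there is $\varepsilon_0>0$ such that the following holds for all large $d$. Let $\mu$ be uniform on $\{\pm1\}^d$, and let $R$ be $\varepsilon_0$-calibrated and $\varepsilon_0$-unambiguous. Suppose that each of the $d$ labelings $x\mapsto o+\alpha_0x_je$ has a fit within $\varepsilon_0$ of itself. Then the model class $\{R<\infty\}$ contains at least $2^{2^{d/2}}$ predictors at pairwise distance at least $\alpha_0/10$.*

The proof is in Appendix B.3. Under these hypotheses, a model that can fit each single feature needs exponentially many bits to describe.

## 6 ROUNDING APPROXIMATE ALGEBRAS TO PARTITIONS

The remaining difficulty in Theorem 2 is to construct the bins. Successive splitting can take $\log|\mathcal X|$ rounds, each adding an error. The next theorem avoids this accumulation. We identify sets with their indicators, so that $\|a-b\|_1=\mu(a\ne b)$.

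**Theorem 3 (Stability of Algebras of Sets).** *There is an absolute constant $K$ with the following property. Let $\mathcal A\subseteq\{0,1\}^{\mathcal X}$ be nonempty. Suppose that $1-ab$ is within $\sigma$ of $\mathcal A$ for all $a,b\in\mathcal A$. Then there is a partition $P$ such that:*

1. *every element of $\mathcal A$ is within $K\sigma$ of a union of cells of $P$;*
2. *every union of cells of $P$ is within $K\sigma$ of an element of $\mathcal A$.*

The proof is in Appendix B.4. The linear dependence is optimal: if both conclusions hold at distance $s$, the hypothesis holds with $\sigma=3s$.

The proof uses binary linear codes lying near $\mathcal A$. Linearity testing removes accumulated error from such a code. A zero-sum game selects a code that cannot be enlarged appreciably. Kneser's theorem then shows that this code approximates all unions of cells of a partition.

## 7 CONCLUSIONS AND FUTURE WORK

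**Conclusion.** With two classes, adaptive binning, guaranteed calibration and a unique optimum are compatible. With three or more classes and a regular loss, no label-independent penalty combines them. On interior labelings, this remains true when calibration and uniqueness hold only approximately.

**Limitations and Future Work.** Our hypotheses concern all label distributions, so the results do not rule out good behavior on a particular dataset. Theorem 2 concerns deterministic predictors and global optima, and we give no explicit rate for $\varepsilon$. It does not cover cross-entropy without a floor. It also does not cover label-dependent regularizers, such as the objective of Barbera et al. (2026). For these, only Theorem 1 applies, and only when the resulting rule is continuous. We leave open whether Theorem 2 extends to all rules that are $O(1)$-Lipschitz in $\|\cdot\|_2$.

## References

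Bao, H., Eshraghi, A., and Wang, Y. (2026). Brenier isotonic regression. arXiv:2603.10452.

Barbera, C., Perini, L., De Toni, G., Passerini, A., and Pugnana, A. (2026). Multiclass local calibration with the Jensen-Shannon distance. *AISTATS*. arXiv:2510.26566.

Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., and Sudan, M. (1996). Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*, 42.

Berta, E., Bach, F., and Jordan, M. (2024). Classifier calibration with ROC-regularized isotonic regression. *AISTATS*.

Błasiok, J., Gopalan, P., Hu, L., and Nakkiran, P. (2023). When does optimizing a proper loss yield calibration? *NeurIPS*.

Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47.

Deutsch, F. (2001). *Best Approximation in Inner Product Spaces*. Springer.

Dvir, Z., Kopparty, S., Saraf, S., and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 42.

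Dykstra, R. (1970). A characterization of a conditional expectation with respect to a σ-lattice. *Ann. Math. Statist.*, 41.

Fishburn, P. (1984). Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 51.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5.

Gopalan, P., Hu, L., and Rothblum, G. (2024). On computationally efficient multi-class calibration. *COLT*.

Gupta, C., Podkopaev, A., and Ramdas, A. (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*.

Hiriart-Urruty, J.-B. and Lemaréchal, C. (2001). *Fundamentals of Convex Analysis*. Springer.

Kakade, S. and Foster, D. (2008). Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 74.

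Kitaev, A. (2024). Almost-idempotent quantum channels and approximate C\*-algebras. arXiv:2405.02434.

Kun, G. (2016). On sofic approximations of property (T) groups. arXiv:1606.04471.

Lin, Z., Trivedi, S., and Sun, J. (2023). Taking a step back with KCal: multi-class kernel-based calibration for deep neural networks. *ICLR*.

Luo, R., et al. (2022). Local calibration: metrics and recalibration. *UAI*.

Marx, C., Calmon, F., and Ustun, B. (2020). Predictive multiplicity in classification. *ICML*.

Mirandola, D. and Zémor, G. (2015). Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory*, 61.

Robertson, T., Wright, F., and Dykstra, R. (1988). *Order Restricted Statistical Inference*. Wiley.

Vaicenavicius, J., et al. (2019). Evaluating model calibration in classification. *AISTATS*.

Zadrozny, B. and Elkan, C. (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.

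Zadrozny, B. and Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. *KDD*.

## Appendix A General Assumptions

### A.1 Notation

Let $T=\{v\in\mathbb R^C:\sum_cv_c=0\}$. Interiors, boundaries and gradients are taken in the affine hull of $\Delta$. Gradients of functions of a labeling refer to $\langle\cdot,\cdot\rangle$. The diameter of $\Delta$ is at most $\sqrt2$.

### A.2 Results Used

**(T1) Subgradients of a maximum** (Hiriart-Urruty and Lemaréchal, 2001). Let a finite convex function be a maximum of affine functions, indexed upper semicontinuously by a compact set. Its subdifferential at a point is the convex hull of the slopes attaining the maximum there.

**(T2) Linearity testing** (Blum et al., 1993; Bellare et al., 1996). Let $V$ be a finite vector space over $\mathbb F_2$. If $g:V\to\mathbb F_2$ violates $g(c)+g(c')=g(c+c')$ for a fraction $q$ of pairs, then $g$ differs from some linear functional on at most a fraction $q$ of $V$.

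**(T3) Multiplicities** (Dvir et al., 2013). A nonzero polynomial of degree $m$ in $k$ variables over a field has average vanishing order at most $m/2$ on $\{0,1\}^k$.

**(T4) Spaces of bounded rank** (Flanders, 1962). Let $N_0$ have maximal rank $m$ in a linear space of linear maps, over a field with more than $m+1$ elements. Every map in the space sends $\ker N_0$ into $\operatorname{im}N_0$.

**(T5) Kneser's theorem for codes** (Mirandola and Zémor, 2015). Let $V,W$ be linear codes of full support over a finite field. Let $VW$ be the span of the coordinatewise products of their words. Then $VW$ is a direct sum of at least $\dim V+\dim W-\dim VW$ nonzero codes with disjoint supports.

## Appendix B Proofs

### B.1 Proof of Theorem 1

Histograms and isotonic regressions are continuous and calibrated (Robertson et al., 1988).

Conversely, let $F$ be continuous and calibrated. Call $\eta$ *generic* if the histograms $E_P\eta$ are pairwise distinct. The finitely many closed sets $\{\eta:F(\eta)=E_P\eta\}$ cover all labelings, and they are disjoint on the generic ones. Hence $F$ equals a single $E_P$ on each connected set of generic labelings.

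**Three or more classes.** For $P\ne P'$, the equation $E_P\eta=E_{P'}\eta$ defines an affine subspace of codimension $(C-1)\operatorname{rank}(E_P-E_{P'})\ge2$. The generic interior labelings are therefore connected and dense. This proves part 1.

**Two classes.** Identify a labeling with its first coordinate. Enclose each subspace $\ker(E_P-E_{P'})$ in a hyperplane of $\mathbb R^{\mathcal X}$. The resulting open chambers are convex cones, invariant under adding constants. Each meets the interior of the domain in a nonempty convex set, on which $F$ equals one $E_P$. Rescaling about the constant $1/2$ extends $F$ to a continuous map on $\mathbb R^{\mathcal X}$ that is an orthogonal projection on each closed chamber.

Thus $F$ is 1-Lipschitz in $\|\cdot\|_2$. The function $\Phi=\frac12\|F\|_2^2$ is continuously differentiable with gradient $F$. It is convex, since its second derivative is piecewise nonnegative along every line. For $f=F(\eta)$ and any $\xi$, convexity and $\langle f,\eta\rangle=\|f\|_2^2$ give $\Phi(\xi)\ge\langle f,\xi\rangle-\frac12\|f\|_2^2$. Therefore

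$$\|\xi-F(\xi)\|_2^2=\|\xi\|_2^2-2\Phi(\xi)\le\|\xi-f\|_2^2 .$$

So $F$ is a nearest-point map onto its range $\mathcal K$. The range is the fixed set of a nonexpansive map, hence convex. It is also a finite union of polyhedral cones, hence a polyhedral cone.

For each face of $\mathcal K$, the nearest-point map agrees on an open set with the orthogonal projection onto the span of that face. Every such span is thus the space of $P$-measurable functions for some $P$. Let $P_0$ correspond to $\mathcal K$ itself. The partition of a facet then merges exactly two cells of $P_0$, so the facet inequality compares the values on these two cells. Hence $\mathcal K$ is the cone of isotonic functions for a preorder. ∎

### B.2 Proof of Theorem 2

We use Theorem 3, which is proved independently in Appendix B.4.

Suppose that the statement fails for some $\delta$. Take a sequence of counterexamples $(\mathcal X,\mu,R)$ with $0<\varepsilon\to0$. Objects below vary along this sequence unless called *fixed*. Constants in $O(\cdot)$ depend only on fixed objects. An $o(1)$ bound proved for every sequence of choices is uniform over those choices, since we may take the worst choice in each instance.

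**Step 1. Value functions.** Normalize $\min R=0$ and put $\psi=\nabla H$. On $\Delta$, the map $\psi$ is bi-Lipschitz and $D(p,q)\asymp|p-q|^2$. Direct expansion gives

$$
\begin{aligned}
D(p,q)-D(p,q')&=(p-q')\cdot(\psi(q')-\psi(q))+D(q',q)\\
&=(p-q)\cdot(\psi(q')-\psi(q))-D(q,q').
\end{aligned}\tag{1}
$$

Define

$$\Psi(\eta)=\min_f\,[D(\eta,f)+R(f)],\qquad \bar R(f)=\max_\eta\,[\Psi(\eta)-D(\eta,f)].$$

Both functions are $O(1)$-Lipschitz in $\|\cdot\|_1$, and

$$0\le\Psi\le\bar R\le R,\qquad \bar R\le\Psi+O(\sqrt\Psi).\tag{2}$$

The last bound follows by comparing $f$ with a fit of the labeling $f$.

The function $\Phi(\eta)=\mathbb E_\mu H(\eta)-\Psi(\eta)$ is a maximum of affine functions. We use this formula to extend it to the affine hull. By (T1), at each labeling,

$$\partial\Phi(\eta)=\operatorname{conv}\{\psi(F):F\text{ is a fit of }\eta\}.\tag{3}$$

Call a predictor $f$ *free* if $\Psi(f)=o(1)$, or equivalently $\bar R(f)=o(1)$. A predictor that is within $\gamma+o(1)$ of a free one, for every fixed $\gamma>0$, is free.

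For an interior point $q$ and small $v\in T$, write $q\oplus v=\psi^{-1}(\psi(q)+v)$. A *field* is a map $g:\mathcal X\to T$ with $\|g\|_\infty=O(1)$. Call it free if $o\oplus\alpha g$ is free for all small fixed $\alpha>0$. Call a bounded scalar function $u$ free if $ue$ is free for every fixed unit vector $e\in T$.

**Step 2. Closure under post-processing.**

**Lemma 1.** *The constant predictor $o$ is free. For small fixed $s_0>0$, a predictor $f$ is free if and only if the field $\psi(o+s_0(f-o))-\psi(o)$ is free. If $g$ is a free field, $e\in T$ is a fixed unit vector and $\phi$ is a fixed Lipschitz function, then $\phi(e\cdot g)$ is free.*

*Proof.* Let $\eta_s$ be a path of labelings with $\dot\eta_s(x)=\xi(\eta_s(x))$, for a fixed Lipschitz map $\xi:\Delta\to T$. Let $F$ be a fit of $\eta_s$. The function $s'\mapsto D(\eta_{s'},F)+R(F)$ touches $\Psi(\eta_{s'})$ from above at $s$. Hence, for almost every $s$,

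$$
\begin{aligned}
\frac{d}{ds}\Psi(\eta_s)&=\langle\psi(\eta_s)-\psi(F),\xi(\eta_s)\rangle\\
&=\langle\eta_s-F,\nabla^2H(F)\xi(F)\rangle+O(\|\eta_s-F\|_2^2)\\
&=O(\varepsilon+\Psi(\eta_s)).
\end{aligned}
$$

By Grönwall's inequality, running such a flow for a fixed time preserves freeness. So does taking a uniform limit of these flows.

A minimizer of $R$ is free, and contracting it to $o$ shows that $o$ is free. The flows $\dot p=\pm(p-o)$, together with dilations in the chart $v\mapsto o\oplus v$, give the second claim.

For the third claim, work in the same chart at a small scale. Choose a unit vector $e'\in T$ orthogonal to $e$. This is where $C\ge3$ is needed. A contraction, a shear and another contraction give

$$g\ \longmapsto\ (e\cdot g)e\ \longmapsto\ (e\cdot g)e+\phi(e\cdot g)e'\ \longmapsto\ \phi(e\cdot g)e'.$$

A rotation then takes $e'$ to any unit vector. ∎

We also need a consequence for thresholds:

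> **(∗)** If $u$ is free and $J$ is a fixed interval of positive length, then $\mathbf 1[u>s]$ is free for some $s\in J$.

To prove it, choose $s\in J$ minimizing $\Psi(o\oplus\alpha\mathbf 1[u>s]e)$, for a small fixed $\alpha$. Among $M$ equal disjoint subintervals of $J$, one contains $u$ with probability at most $1/M$. Composing $u$ with the ramp on that subinterval gives a free function by Lemma 1. The minimum is thus $O(1/M)+o(1)$ for every fixed $M$.

**Step 3. Consequences of unambiguity.** Let $f_0$ take values in a fixed finite set $Q$ of interior points. Fix $\beta\in(0,1]$ such that $Q$ is at distance at least $\beta$ from the boundary and $\psi(Q)$ is $\beta$-separated. Define the convex function

$$\Theta(v)=\max_\eta\,[\Psi(\eta)-D(\eta,f_0)+\langle\eta-f_0,v\rangle].$$

By (1), for every predictor $f$,

$$\Theta(\psi(f)-\psi(f_0))=\bar R(f)+D(f_0,f).\tag{4}$$

**Lemma 2.** *There is a fixed $t_0>0$ with the following properties.*

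*(a) If $\|v\|_\infty\le t_0$ and $0<s\le1$, then*

$$\bar R(f_0\oplus v)\le s^{-3/2}\big(\bar R(f_0\oplus sv)+O(\varepsilon)\big).$$

*(b) Let $f_0$ be free and $g$ a field. There are a field $g'$ and a fixed $\alpha>0$ such that $f_0\oplus\alpha g'$ is free and, for every fixed $s>0$ and every labeling $\eta'$,*

$$\langle\eta'-f_0,\ g-g'\rangle\le\Theta(sg)/s+o(1).$$

*Proof.* Let $\|v\|_\infty\le t\le t_0$ and $f=f_0\oplus v$. Let $\eta$ attain $\bar R(f)$, and let $F$ be a fit of $\eta$. Put

$$y=\eta-f,\qquad \nu=\psi(f)-\psi(F),\qquad w=\psi(F)-\psi(f_0)=v-\nu.$$

The labeling $\eta$ maximizes the concave function $\langle\psi(f),\cdot\rangle-\Phi$ on $\Delta^{\mathcal X}$. So there is $\ell\in\partial\Phi(\eta)$ such that, at each $x$, the vector $\psi(f)-\ell$ is an outer normal to $\Delta$ at $\eta(x)$. By (3) and unambiguity, $z=\sqrt2\,|\ell-\psi(F)|$ has mean $O(\varepsilon)$. Pointwise,

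$$\nu\cdot(p-\eta)\le z\qquad\text{for all }p\in\Delta.\tag{5}$$

For small $t_0$, the values of $f$ are at distance at least $\beta/2$ from the boundary. Hence

$$y\cdot\nu\ge\tfrac\beta2|\nu|-z,\qquad y\cdot w\le2t-\tfrac\beta2|w|+z.\tag{6}$$

By (1),

$$\bar R(f)=R(F)+\langle y,\nu\rangle+D(f,F)\ge\langle y,\nu\rangle.\tag{7}$$

Set $\rho=8t/\beta$. Let $\chi$ equal 1 on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Define the test function

$$h(p)=\sum_{q\in Q}\chi\big(|\psi(p)-\psi(q)|/\rho\big)\,\big(\psi(p)-\psi(q)\big).$$

We take $t_0$ small enough that $\rho\le\beta^2/25$. Then the summands have disjoint supports, $|h|\le\rho$, and $h$ is $O(1)$-Lipschitz uniformly in $\rho$.

We claim that, pointwise and for a fixed $\kappa$,

$$y\cdot w+\tfrac\beta8|w|\mathbf 1_{|w|>2\rho}\ \le\ (\eta-F)\cdot h(F)+\kappa\rho|\nu|\mathbf 1_{|w|\le2\rho}+z.\tag{8}$$

By (6), $|w|>\rho$ implies $y\cdot w\le z-\beta|w|/4$. There are three cases.

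- If $|w|\le2\rho$, then $h(F)=\chi w$, where $\chi=\chi(|w|/\rho)$. We have $(1-\chi)\,y\cdot w\le z$ and $|(f-F)\cdot h(F)|\le\kappa\rho|\nu|$, which give (8).
- If $2\rho<|w|\le\beta/2$, then $h(F)=0$ and the left side is at most $z$.
- If $|w|>\beta/2$, the left side is at most $z-\beta^2/16$ and the right side is at least $z-\sqrt2\rho$.

Let $w'=w\mathbf 1_{|w|\le2\rho}$. Averaging (8) and using calibration yields

$$\langle y,w\rangle+\tfrac\beta8\|w-w'\|_1\le\kappa\rho\,\|\nu\mathbf 1_{|w|\le2\rho}\|_1+O(\varepsilon).\tag{9}$$

*Part (a).* By (6), for small $t_0$ the right side of (9) is at most $\frac12\langle y,\nu\rangle+O(\varepsilon)$. Since $v=w+\nu$, (7) gives

$$\langle y,v\rangle\le\tfrac32\bar R(f)+O(\varepsilon).$$

Let $\varphi(s)=\bar R(f_0\oplus sv)$. For almost every $s$, we have $\varphi'(s)=\langle\eta_s-(f_0\oplus sv),v\rangle$, where $\eta_s$ attains the maximum. Applying the last display to $sv$ gives $s\varphi'(s)\le\frac32\varphi(s)+O(\varepsilon)$. Integration proves (a).

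*Part (b).* We have $\Psi(\eta)\le\bar R(f_0)+D(\eta,f_0)$. By (1),

$$R(F)\le\bar R(f_0)+\langle\eta-f_0,w\rangle-D(f_0,F)\le\bar R(f_0)+\langle y,w\rangle+O(t^2).$$

The second inequality uses $\langle f-f_0,w\rangle=O(t\|w\|_2)$ and $D(f_0,F)\asymp\|w\|_2^2$. Also, $|\nu|\le3\rho$ wherever $|w|\le2\rho$. Thus (9) gives

$$R(F)+\|w-w'\|_1=O\big(\bar R(f_0)+t^2+\varepsilon\big).\tag{10}$$

Take $\lambda=(\varepsilon+\bar R(f_0))^{1/2}\to0$, $v=\lambda g$ and $t=B\lambda$, where $B$ is a fixed bound on $\|g\|_\infty$. Then $g'=w'/\lambda$ is a field. By (2), (10) and Lipschitz continuity, $\bar R(f_0\oplus\lambda g')=O(\lambda^2)$. For small fixed $\alpha$, part (a) with $s=\lambda/\alpha$ gives $\bar R(f_0\oplus\alpha g')=O(\sqrt\lambda)$.

Finally, $\lambda(g-g')=\nu+(w-w')$ and $\|\nu\|_1=O(\lambda)$. By (5), (7) and (10),

$$\lambda\langle\eta'-f_0,g-g'\rangle\le\bar R(f)+O(\lambda^2).$$

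By (4) and convexity, $\bar R(f)\le\Theta(\lambda g)\le\lambda^2+(\lambda/s)\Theta(sg)$ once $\lambda\le s$. Dividing by $\lambda$ proves (b). ∎

**Step 4. Constructing the partition.** Take $f_0=o$. By (4), a free field $g$ satisfies

$$\Theta(sg)=O(s^2)+o(1)\quad\text{for small fixed }s>0.\tag{11}$$

Convexity of $\Theta$ extends (11) to any convex combination $g$ of uniformly bounded, uniformly free fields. For small fixed $\alpha$, Lemma 2(a) then gives $\bar R(o\oplus\alpha g)=O(\sqrt s)+o(1)$. Since $s$ is arbitrary, such convex combinations are free.

If $a,b\in\{0,1\}^{\mathcal X}$ are free, then so is $1-ab$, being a Lipschitz function of $(a+b)/2$.

Fix a unit vector $e\in T$. For each $a\in\{0,1\}^{\mathcal X}$, apply Lemma 2(b) to $g=ae$. The resulting $g'$ is free, whether or not $a$ is. Define $a^*=\mathbf 1[e\cdot g'>s]$, with $s\in[1/4,3/4]$ chosen as in (∗). Let $\mathcal A$ be the set of all $a^*$. Every sequence of elements of $\mathcal A$ is free.

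Conversely, suppose that $a$ is free. In Lemma 2(b), take $\eta'=o+\beta(g-g')/|g-g'|$, with $\eta'=o$ where $g=g'$. By (11), $\|g-g'\|_1=o(1)$. Therefore $\|a-a^*\|_1\le4\|g-g'\|_1=o(1)$.

It follows that $\mathcal A$ satisfies the hypothesis of Theorem 3 with $\sigma=o(1)$. Let $P$ be the resulting partition. Then a Boolean function is free exactly when it is within $o(1)$ of a $P$-measurable one.

The same holds for bounded scalar functions. In one direction, a $P$-measurable function is, up to a fixed affine map, a convex combination of $P$-measurable indicators. In the other, (∗) approximates a free function, to any fixed accuracy, by a combination of boundedly many free indicators.

A field is free exactly when its coordinates are, by Lemma 1 and averaging. Finally, the distance of $f$ from the $P$-measurable functions is comparable to $\mathbb E|f(x)-f(x')|$, where $x'$ is resampled within the cell of $x$. Lipschitz maps increase this quantity by at most a constant factor. Lemma 1 now gives

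$$f\text{ is a free predictor}\iff\|f-E_Pf\|_1=o(1).\tag{12}$$

**Step 5. Identifying the fits.** Let $\eta$ be $\delta/2$-interior, and fix $0<\gamma\le\delta/4$. Let $Q$ be a finite $\gamma$-net of the $\delta/2$-interior points. Round $E_P\eta$ to a $P$-measurable, $Q$-valued predictor $f_0$, which is free by (12). The labeling $\eta_0=\eta-E_P\eta+f_0$ satisfies $E_P\eta_0=f_0$.

Let $f$ be a fit of $\eta_0$ and put $g=\psi(f)-\psi(f_0)$. By (1), (2), (4) and Lemma 2(b) with $s=1$,

$$
\begin{aligned}
\Psi(\eta_0)&\ge D(\eta_0,f_0)-\langle\eta_0-f_0,g\rangle+\Theta(g)\\
&\ge D(\eta_0,f_0)-\langle\eta_0-f_0,g'\rangle-o(1).
\end{aligned}
$$

The predictor $f_0\oplus\alpha g'$ is free. By (12), $g'$ is within $o(1)$ of a $P$-measurable field, so the last inner product is $o(1)$. We also have $\Psi(\eta_0)\le D(\eta_0,f_0)+\bar R(f_0)$. Since $\gamma$ is arbitrary, $\Psi(\eta)=D(\eta,E_P\eta)+o(1)$. Equivalently,

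$$\Phi(\eta)=\mathbb E_\mu H(E_P\eta)+o(1)\tag{13}$$

uniformly over the $\delta/2$-interior labelings.

Now let $\eta$ be $\delta$-interior, let $f$ be a fit of $\eta$, and put $\bar f=E_P\eta$. For small fixed $s>0$, the labeling $\eta'=\eta+s(f-\bar f)$ is $\delta/2$-interior. By (3) and Taylor's formula,

$$\Phi(\eta')\ge\Phi(\eta)+s\langle\psi(f),f-\bar f\rangle,$$

$$\mathbb E_\mu H(E_P\eta')\le\mathbb E_\mu H(\bar f)+s\langle\psi(\bar f),f-\bar f\rangle+O(s^2).$$

With (13), these give $\langle\psi(f)-\psi(\bar f),f-\bar f\rangle\le O(s)+o(1)$. Since $H$ is strongly convex and $s$ is arbitrary, $\|f-E_P\eta\|_1=o(1)$ uniformly. This contradicts the choice of the counterexamples. ∎

### B.3 Proof of Corollary 1

Apply Theorem 2 with $\delta=\alpha_0/100$, and let $\varepsilon_0=\min(\varepsilon,\delta)$. Then $\|x_j-E_Px_j\|_1\le1/50$ for every $j$.

Give each cell the center $(\operatorname{sign}E_Px_j)_{j\le d}$, breaking ties arbitrarily. By Markov's inequality, at least half of the points are within Hamming distance $d/25$ of their center. A cell contains at most $2^{d/4}$ such points. The cells in which these points make up at least a quarter have total mass at least $1/4$, and each has mass at most $4\cdot2^{-3d/4}$.

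Let $u$ take independent random signs on these cells and vanish elsewhere. By Hoeffding's inequality, two independent copies are at distance less than $1/8$ with probability $\exp(-\Omega(2^{3d/4}))$. For large $d$, there are thus at least $2^{2^{d/2}}$ choices of $u$ at pairwise distance at least $1/8$.

Each labeling $o+\alpha_0ue$ is $\delta$-interior and $P$-measurable, so its fits are within $\delta$ of it. Fits for different choices of $u$ are at distance at least $\alpha_0/8-2\delta\ge\alpha_0/10$. ∎

### B.4 Proof of Theorem 3

All constants in this proof are absolute. The operation $1-ab$ generates every Boolean function. Hence a pointwise Boolean function of $m$ elements of $\mathcal A$ is within $K_m\sigma$ of $\mathcal A$, where $K_m$ depends only on $m$.

A *code* here is a subspace $V\subseteq\mathbb F_2^{\mathcal X}$ containing the constant word $1$. Its *defect* is the largest distance from one of its words to $\mathcal A$. Its rank function is $r(S)=\dim V|_S$. A set $S$ is *independent* if $r(S)=|S|$, and a *basis* is a maximal independent set. For $b\in\mathbb F_2^{\mathcal X}$, put $V^b=V+bV$.

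**Step 1. Reducing the defect.**

**Lemma 3.** *If $V$ has defect $\theta$, there is a code $\tilde V$ of defect at most $\theta/12+O(\sigma)$ that has the same restriction as $V$ outside a set of mass at most $60\theta$.*

*Proof.* For $c\in V$, choose a nearest $\hat c\in\mathcal A$ and set $g_x(c)=\hat c(x)$. Let $e(x)=\Pr_c[g_x(c)\ne c(x)]$, so that $\mathbb E_\mu e\le\theta$. Let $q(x)\le3e(x)$ be the probability that $g_x$ fails the linearity test. Let $\chi_x$ be the linear functional given by (T2).

For a threshold $s\in[1/20,1/10]$, define a linear map $L$ by $L(c)(x)=\chi_x(c)$ if $q(x)\le s$, and $L(c)(x)=0$ otherwise. Let $\tilde V$ be spanned by $L(V)$ and $1$. If $e(x)\le1/60$, then $q(x)\le s$. In that case $\chi_x$ is evaluation at $x$, since distinct linear functionals differ on half of $V$. This proves the claim about restrictions.

We approximate $L(c)$ by a random word. Estimate $q(x)$ by the failure frequency $\hat q(x)$ on $M$ random pairs, using the same pairs for all $x$. If $\hat q(x)>s$, output 0. Otherwise output the majority of $g_x(c_j)+g_x(c+c_j)$ over $M$ random words $c_j\in V$. The output is a Boolean function of $5M$ elements of $\mathcal A$.

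There are two sources of error at $x$.

- The majority may be wrong when $q(x)\le s$. Each vote errs with probability at most $2q(x)\le1/5$. By Chebyshev's inequality, the majority errs with probability $O(q(x)/M)$.
- The threshold may separate $q(x)$ from $\hat q(x)$. If $q(x)\le1/40$, Chebyshev's inequality bounds this probability by $O(q(x)/M)$. Otherwise, its average over a uniform $s$ is at most $20\,\mathbb E|\hat q(x)-q(x)|=O(q(x)/\sqrt M)$.

The second event does not involve $c$. Hence some $s$ gives expected distance $O(\theta/\sqrt M)$ for every $c$. Take $M$ to be a sufficiently large constant. The words $L(c)+1$ are handled by negating the output. ∎

**Step 2. Levels of a code.** Let $p$ maximize $\mathbb E_\mu\log p$ over the convex hull of the indicators of bases. Since $1\in V$, every point lies in a basis, so $p>0$. Define the *levels* $\tau(x)=p(x)/\mu(x)$ and the sets $\mathcal X_t=\{\tau\le t\}$.

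First-order optimality gives

$$\sum_{x\in S}1/\tau(x)\le1\quad\text{for every independent }S.\tag{14}$$

A random basis $I$ with marginals $p$ attains equality almost surely. It is therefore a basis of maximum weight for the weights $1/\tau$. By the greedy property of matroids, $|I\cap\mathcal X_t|=r(\mathcal X_t)$ for every $t$. In particular,

$$\sum_{x\in\mathcal X_t}p(x)=r(\mathcal X_t),\qquad\int_0^\infty r(\mathcal X_t)\,\frac{dt}{t^2}=1.\tag{15}$$

Since $\sum_{x\in S}p(x)\le r(S)$ for every $S$, the set $\mathcal X_t$ is the largest maximizer of $t\mu(S)-r(S)$.

**Lemma 4.** *(a) If $V\subseteq V'$, then $\tau\le\tau'$.*

*(b) If $V$ and $\tilde V$ have the same restriction outside $Z$, then*

$$\mathbb E_\mu\big[\mathbf 1_{Z^c}\,(\log\tau-\log\tilde\tau)_+\big]\le\mu(Z).$$

*Proof.* (a) The function $r'(S)-r(S)=\dim(V'|_S/V|_S)$ is nondecreasing in $S$. Let $A=\mathcal X_t$ and $A'=\mathcal X'_t$. Submodularity, this monotonicity and the optimality of $A'$ give

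$$r(A\cup A')-r(A)\le r(A')-r(A\cap A')\le r'(A')-r'(A\cap A')\le t\mu(A'\setminus A).$$

So $A\cup A'$ is also a maximizer for $V$, and $A'\subseteq A$.

(b) Let $V'=V+\mathbb F_2^Z=\tilde V+\mathbb F_2^Z$. By (a), $\tau'\ge\max(\tau,\tilde\tau)$. The part outside $Z$ of a basis for $V'$ is independent for $\tilde V$. Averaging (14) gives $\mathbb E_\mu[\mathbf 1_{Z^c}\tau'/\tilde\tau]\le1$. Conclude using $(\log\tau-\log\tilde\tau)_+\le\tau'/\tilde\tau-1$. ∎

**Step 3. Codes that do not grow.**

**Lemma 5.** *Let $V$ be a code of dimension $k$ on a set $X$ that is a union of two bases. Suppose that the words of $V$ separate the points of $X$. Then, for uniform $b\in V$,*

$$|X|-k\le22\,\big(\mathbb E\dim V^b-k\big).$$

*Proof.* Put $\Gamma=\mathbb E\dim V^b-k$. Extend scalars to a finite field $\mathbb K$ with more than $k+1$ elements. This preserves all ranks. Consider the maps

$$N_b:V\to\mathbb K^X/V,\qquad c\mapsto bc,$$

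which depend linearly on $b\in V$. Let $N_{b_0}$ have maximal rank $m$.

Some $m\times m$ minor is a nonzero polynomial of degree $m$ in the coordinates of $b$. At a binary word $b$, it vanishes to order at least $m-\operatorname{rank}N_b$. By (T3), $m-\Gamma\le m/2$, so $m\le2\Gamma$. It now suffices to prove $|X|\le k+11m$. This is clear if $m=k$, so assume $m<k$.

Let $W=\ker N_{b_0}$, of dimension $k-m$. By (T4), the product $U=VW$ lies in $V+b_0V$. Thus $W\subseteq U$ and $\dim U\le k+m$. On the support of $W$, both $V$ and $W$ have full support and dimension at least $k-m$. By (T5), $U$ has at least $k-3m$ summands with disjoint supports. The number $\ell$ of one-dimensional summands therefore satisfies

$$\ell\ge2(k-3m)-(k+m)=k-7m.$$

Let $S$ be the support of a one-dimensional summand. Some $w\in W$ has $w|_S\neq0$, and then $w$ vanishes nowhere on $S$. For every $c\in V$, the restriction of $cw$ to $S$ is proportional to that of $w$. So $c$ is constant on $S$, and $S$ is a single point.

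Remove these $\ell$ points from $X$, leaving a set $Y$. Then

$$r(Y)\le\dim W|_Y+m\le\dim U-\ell+m\le k+2m-\ell.$$

Two independent sets cover $Y$, so $|X|\le\ell+2r(Y)\le2k+4m-\ell\le k+11m$. ∎

Let $\tau^b$ be the levels of $V^b$, and define

$$\operatorname{gain}(V,b)=\mathbb E_\mu[1-\tau/\tau^b].$$

The integrand lies in $[0,1]$ by Lemma 4(a). Let $P_V$ be the partition that groups together the points on which all words of $V$ agree.

**Lemma 6.** *(a) Every $b\in\mathbb F_2^{\mathcal X}$ is within $2\operatorname{gain}(V,b)$ of a union of cells of $P_V$.*

*(b) Every union of cells of $P_V$ is within $44\max_{b\in V}\operatorname{gain}(V,b)$ of a word of $V$.*

*Proof.* As largest maximizers, the sets $\mathcal X_t$ are unions of cells. Hence $\tau$ is constant on cells. A random basis $I$ with marginals $p$ meets a cell $A$ at most once, and does so with probability $\tau(A)\mu(A)$.

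(a) Split each cell $A$ met by $I$ according to $b$. From each nonempty part $A'$, draw a point according to $\mu$. The chosen points are independent for $V^b=bV\oplus(1+b)V$. A point $x\in A'$ is chosen with probability $\tau(x)\mu(x)\mu(A)/\mu(A')$.

Let $N$ consist of one lighter part from each split cell. Applying (14) to $V^b$ gives $\mathbb E_\mu[(1+\mathbf 1_N)\tau/\tau^b]\le1$. So $\mathbb E_\mu[\mathbf 1_N\tau/\tau^b]\le\operatorname{gain}(V,b)$, and $\mu(N)\le2\operatorname{gain}(V,b)$. Flipping $b$ on $N$ gives a union of cells.

(b) Merge each cell into one point. This preserves the levels of $V$, and those of $V^b$ for $b\in V$. We may thus assume that $V$ separates points.

Draw independent bases $I,J$ with marginals $p$, and an independent uniform $b\in V$. The set $X_t=(I\cup J)\cap\mathcal X_t$ is a union of two bases of $V|_{X_t}$, each of size $r(\mathcal X_t)$. Write $r^b$ and $\mathcal X^b_t$ for the rank function and level sets of $V^b$. Lemma 5 gives

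$$
\begin{aligned}
\sum_{x\in\mathcal X_t}p(x)(1-p(x))&=\mathbb E|X_t|-r(\mathcal X_t)\\
&\le22\,\mathbb E\big[r^b(X_t)-r(\mathcal X_t)\big]\\
&\le22\,\mathbb E\big[r^b(\mathcal X_t^b)-r(\mathcal X_t)+|X_t\setminus\mathcal X_t^b|\big].
\end{aligned}
$$

Integrate against $dt/t^2$. The left side becomes $\mathbb E_\mu[1-p]$. The two rank terms cancel by (15). Each $x$ lies in $I\cup J$ with probability at most $2p(x)$, so

$$\mathbb E_\mu[1-p]\le44\,\mathbb E_b\sum_xp(x)\Big(\frac1{\tau(x)}-\frac1{\tau^b(x)}\Big)=44\,\mathbb E_b\operatorname{gain}(V,b).$$

The left side equals $\mathbb E\,\mu(I^c)$. Some basis therefore has a complement of at most this mass. Every binary function agrees on that basis with a word of $V$. ∎

**Step 4. Selecting a code.** Let $\mathcal G$ be the finite set of codes of defect at most $\theta_0=K'\sigma$, where $K'$ is a large constant. It contains the code $\{0,1\}$. Write $[s]$ for $s$ clipped to $[-1,1]$, and define

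$$G(V,V')=\mathbb E_\mu\big[\log\tau-\log\tau'\big],$$

with the clipping applied before averaging. This payoff is antisymmetric. By the minimax theorem, there is a distribution $\pi$ on $\mathcal G$ such that

$$\mathbb E_{V'\sim\pi}\,G(V,V')\le0\qquad\text{for every }V\in\mathcal G.\tag{16}$$

Draw $V_1,V_2,V_3$ independently from $\pi$. Using a fixed tie-breaking rule, let $b_i\in V_i\cup\mathcal A$ maximize $\operatorname{gain}(V_i,\cdot)$. The code $U=V_1^{b_1}+V_2^{b_2}$ has defect at most $6\theta_0+O(\sigma)$. For large $K'$, Lemma 3 gives $\tilde U\in\mathcal G$ that agrees with $U$ outside a set $Z$ of mass $O(\sigma)$. By Lemma 4(b), $G(U,V_3)\le G(\tilde U,V_3)+3\mu(Z)$. Since $\tilde U$ is independent of $V_3$, (16) yields

$$\mathbb E\,G(U,V_3)\le O(\sigma).\tag{17}$$

For a lower bound, fix $x$ and set

$$\lambda_i=\log\tau_i(x),\qquad \gamma_i=1-\frac{\tau_i(x)}{\tau_i^{b_i}(x)},\qquad S_k=\Big[\max_{i\ne k}(\lambda_i+\gamma_i)-\lambda_k\Big].$$

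We have $\gamma_i\le\log(\tau_i^{b_i}(x)/\tau_i(x))$. By Lemma 4(a), the integrand of $G(U,V_3)$ at $x$ is therefore at least $S_3$.

For $j\ne k$, we have $S_j+S_k\ge[\lambda_k-\lambda_j]+[\lambda_j-\lambda_k]=0$. Consequently,

$$S_1+S_2+S_3\ge\max(S_1,S_2)\ge\max\big([\lambda_2-\lambda_1],\ [\lambda_1+\gamma_1-\lambda_2]\big)\ge\gamma_1/2.$$

By exchangeability, $\mathbb ES_3\ge\mathbb E\gamma_1/6$. Averaging over $x$ and using (17) gives $\mathbb E\operatorname{gain}(V_1,b_1)=O(\sigma)$.

Hence some $V\in\mathcal G$ has $\operatorname{gain}(V,b)=O(\sigma)$ for all $b\in V\cup\mathcal A$. Take $P=P_V$. Lemma 6(a) gives the first conclusion. Lemma 6(b) and the bound on the defect of $V$ give the second. ∎

## Appendix C Illustrative Examples

Each example uses the Brier score and $p_0=0$. Each removes one hypothesis of Theorem 2 and violates its conclusion for small $\delta$.

**Two classes.** Take isotonic regression on two equally weighted points. Its fit is unique and exactly calibrated. It reproduces increasing labelings and averages decreasing ones, and neither of the two partitions does both.

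**Ambiguous optima.** Take three equally weighted points. Let $R=0$ on predictors with at most two distinct values, and $R=\infty$ otherwise. Every fit is the histogram on its own level sets, so it is exactly calibrated. The learner reproduces all two-valued labelings, which leaves only the finest partition as a candidate. But it cannot approximate a labeling with three well-separated values.

**General continuous rules.** Let $\mathcal X=\{1,\dots,n\}$ be uniform and $C=3$. Put $m=n\,\mathbb E_\mu\eta_1$. If $m$ is an integer, output the two-bin histogram split after position $m$. Interpolate linearly between consecutive integers. Adjacent histograms differ by $O(1/n)$, so this rule is continuous and has calibration error $O(1/n)$.

Now take $\eta_2(x)=0.1+0.2x/n$, with $\eta_1$ constantly equal to either $0.2$ or $0.6$. A fixed histogram returns the same second coordinate for both labelings. The rule returns second coordinates at distance at least $0.04-o(1)$, so it is not close to any fixed histogram.
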